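\documentclass[reqno,a4paper]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}

\title[A short proof of the approximation for scan statistics]
{A short proof of the approximation for two-dimensional discrete scan
statistics in block-factor type models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The approximation of Am\u{a}rioarei and Preda for the scan statistic of a
block-factor field rests on a theorem of Haiman and Am\u{a}rioarei about
maxima of stationary $1$-dependent sequences. We prove that theorem by a
short induction, with a smaller error and without any condition on the
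level. The error bounds for the scan statistic are then deduced, and an
example shows that the leading constant in the theorem is optimal.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\noindent
Let $\{X_{i,j}\mid 1\le i\le N_1,\ 1\le j\le N_2\}$ be a field of real
random variables, and fix a window of size $m_1\times m_2$ with
$2\le m_s\le N_s$ for $s\in\{1,2\}$. The window sums and the
\emph{two-dimensional discrete scan statistic} are
\begin{equation}\label{eq:S}
Y_{i_1,i_2}=\sum_{i=i_1}^{i_1+m_1-1}\ \sum_{j=i_2}^{i_2+m_2-1}X_{i,j},
\qquad
S=\max_{\substack{1\le i_1\le N_1-m_1+1\\ 1\le i_2\le N_2-m_2+1}}Y_{i_1,i_2}.
\end{equation}
A large value of $S$ is evidence of a cluster, and to calibrate the
resulting test one needs $\PP(S\le n)$. Applications and the classical
approximations are surveyed by \citet{Glaz2001}.

One approach writes $S$ as the maximum of a stationary $1$-dependent
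sequence $(W_k)_{k\ge1}$. It was used in dimension one by
\citet{Haiman2000}, in dimension two by \citet{HP2006} and in dimension
three by \citet{AP2013}. \citet{AP2014} extended it to dependent fields of
block-factor type. Put
\begin{equation}\label{eq:qH}
q_m=\PP\bigl(\max(W_1,\dots,W_m)\le n\bigr),\qquad
H(x,y,m)=\frac{2x-y}{[1+x-y+2(x-y)^2]^m}.
\end{equation}
The result behind the method, stated in \citet[Theorem 3.2]{AP2014}, is
that $q_1\ge1-\alpha\ge0.9$ implies
\begin{equation}\label{eq:old}
\begin{gathered}
|q_m-H(q_1,q_2,m)|\le mF(\alpha,m)(1-q_1)^2,\\
mF(\alpha,m)=m+3+[\Gamma(\alpha)+mK(\alpha)](1-q_1),
\end{gathered}
\end{equation}
where $K(\alpha)$ and $\Gamma(\alpha)$ are explicit positive constants.
This form is due to \citet[Theorem 2.6]{A2012}, who refined the argument of
\citet{Haiman1999}. That argument is the only proof we know of. It locates
a zero of a power series built from the probabilities
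$\PP(\min(W_1,\dots,W_k)>n)$, divides this zero out, estimates all Taylor
coefficients of the reciprocal of the quotient, and expands the outcome
with a third order remainder.

Here we prove Eq.~\eqref{eq:old} with $K$ and $\Gamma$ replaced by zero,
for every value of $q_1$. No series is involved. One inequality for the
time of the first exceedance shows that $q_m$ nearly satisfies the first
order recurrence of the geometric sequence $H(q_1,q_2,m)$, and an induction
adds up the errors.

The inequality comes from leaving out one index in order to gain
independence. This device is old. It underlies the local lemma of
\citet{EL1975}, the scan bounds of \citet{Janson1984} and \citet{GN1991},
and the method of recurrent inequalities described by \citet{Novak2011}. It
also yields the exact recurrence used in the earlier proof
\citep[Eqs.~(4.31)--(4.32)]{A2012}. What we add is the decomposition in
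Eq.~\eqref{eq:id} and the induction based on it. The passage from sequences
to the scan statistic follows \citet{AP2014}, with two points completed
(see Remark~\ref{rem:compare}).

Section~\ref{sec2} recalls the model. Section~\ref{sec3} proves the theorem
and derives the error bounds for $S$. Section~\ref{sec4} examines the size
of the constants.

\section{Block-factor type model}\label{sec2}

\noindent
A sequence $(W_k)_{k\ge1}$ is called \emph{$1$-dependent} when
$(W_1,\dots,W_k)$ is independent of $(W_{k+2},W_{k+3},\dots)$ for each
$k\ge1$. Stationarity is meant in the strict sense.

Let $\{\tilde X_{i,j}\mid i,j\ge1\}$ be i.i.d.\ real random variables, let
$c_1,c_2$ be positive integers and let $T:\RR^{c_1\times c_2}\to\RR$ be
measurable. Up to the order in which the arguments of $T$ are listed, the
model of \citet{AP2014} is
\begin{equation}\label{eq:model}
X_{i,j}=T\bigl((\tilde X_{i+a,j+b})_{0\le a<c_1,\ 0\le b<c_2}\bigr).
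\end{equation}
We define $X_{i,j}$ and $Y_{i,j}$ for all $i,j\ge1$, which does not affect
$S$. As in that paper, we take $N_s=L_sh_s+m_s-1$, where $h_s=m_s+c_s-2$
and $L_1,L_2$ are positive integers.

Group the windows into cells by setting, for $l,k\ge1$,
\begin{equation}\label{eq:V}
V_{l,k}=\max_{\substack{(l-1)h_1<i_1\le lh_1\\ (k-1)h_2<i_2\le kh_2}}
Y_{i_1,i_2},
\qquad\text{so that}\qquad
S=\max_{l\le L_1,\ k\le L_2}V_{l,k}.
\end{equation}
Each $V_{l,k}$ is the same measurable function of the variables
$\tilde X_{i,j}$ with
\[
(l-1)h_1<i\le(l+1)h_1,\qquad (k-1)h_2<j\le(k+1)h_2 .
\]
These index sets are translates of one another, and two of them are
disjoint when their values of $l$, or their values of $k$, differ by at
least $2$. Hence, for all $a,b\ge1$, the sequences
\begin{equation}\label{eq:strips}
\Bigl(\max_{l\le a}V_{l,k}\Bigr)_{k\ge1}
\qquad\text{and}\qquad
\Bigl(\max_{k\le b}V_{l,k}\Bigr)_{l\ge1}
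\end{equation}
are stationary and $1$-dependent.

\section{Approximation and error bounds}\label{sec3}

\noindent
In view of Eqs.~\eqref{eq:V} and \eqref{eq:strips}, we begin with the
maximum of a general sequence, using the notation of Eq.~\eqref{eq:qH}.

\begin{theorem}\label{T1}
Let $(W_k)_{k\ge1}$ be stationary and $1$-dependent. For every level
$n\in\RR$ and every $m\ge1$,
\begin{equation}\label{eq:main}
\left|q_m-\frac{2q_1-q_2}{[1+q_1-q_2+2(q_1-q_2)^2]^m}\right|
\le(m+3)(1-q_1)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau=\inf\{k\ge1\mid W_k>n\}$, set $q_{-1}=q_0=1$, and write
\[
p=1-q_1,\qquad d=q_1-q_2,\qquad \lambda=1+d+2d^2,\qquad
f_k=\PP(\tau=k)=q_{k-1}-q_k .
\]
All the $f_k$, and in particular $d=f_2$, lie in $[0,p]$.

\smallskip\noindent\emph{Step 1: the first exceedance.}
We claim that
\begin{equation}\label{eq:key}
0\le dq_{k-3}-f_k\le p^2,\qquad k\ge2 .
\end{equation}
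For $k=2$ the middle term is zero. For $k\ge3$ the event
$\{\tau>k-3,\ W_{k-1}\le n<W_k\}$ has probability $dq_{k-3}$, by
$1$-dependence and stationarity. It contains $\{\tau=k\}$, and the rest of
it lies in $\{W_{k-2}>n,\ W_k>n\}$, which has probability $p^2$. This
proves the claim.

\smallskip\noindent\emph{Step 2: an approximate recurrence.}
For $k\ge2$ let $e_k=\lambda q_k-q_{k-1}=(d+2d^2)q_k-f_k$. Since
$q_k=q_{k-2}-f_k-f_{k-1}$, we have
\begin{equation}\label{eq:id}
e_k=(dq_{k-2}-f_k)+d\,(dq_k-f_k)+d\,(dq_k-f_{k-1}).
\end{equation}
Let $k\ge3$. Each of the three parentheses has the form
\[
dq_i-f_j=(dq_{j-3}-f_j)-d(q_{j-3}-q_i),
\]
a difference of two nonnegative numbers. The first number is at most $p^2$
by Eq.~\eqref{eq:key}. The second is at most $p^2$, $3p^2$ and $kp^2$
respectively, because
\[
q_{k-3}-q_{k-2}\le p,\qquad q_{k-3}-q_k\le3p,\qquad
q_{k-4}-q_k\le1-q_k\le kp .
\]
Therefore
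\begin{equation}\label{eq:res}
|e_k|\le p^2+(k+3)dp^2,\qquad k\ge3 .
\end{equation}

\smallskip\noindent\emph{Step 3: induction.}
We must bound $\Delta_k=q_k-(q_1+d)\lambda^{-k}$, which satisfies
$\lambda\Delta_k=\Delta_{k-1}+e_k$ for $k\ge2$. From $q_1=1-p$ and
$q_2=1-p-d$ we get
\begin{equation}\label{eq:base}
\lambda\Delta_1=d(2dq_1-p),\qquad e_2=d(2dq_2-p-d).
\end{equation}
As $0\le d\le p$, this gives $|\Delta_1|\le p^2$ and $|e_2|\le2p^2$, so
$|\Delta_2|\le3p^2$. If $k\ge3$ and $|\Delta_{k-1}|\le(k+2)p^2$, then by
Eq.~\eqref{eq:res}
\[
\lambda|\Delta_k|\le(k+2)p^2+p^2+(k+3)dp^2=(1+d)(k+3)p^2
\le\lambda(k+3)p^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:old}
Theorem~\ref{T1} contains Eq.~\eqref{eq:old}, since
$m+3\le mF(\alpha,m)$. For this comparison only the signs of $K(\alpha)$
and $\Gamma(\alpha)$ matter, so we do not reproduce their formulas.
\end{remark}

We return to the scan statistic. For $u,v\in\{2,3\}$ let
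\begin{equation}\label{eq:Q}
Q_v=\PP\Bigl(\max_{l\le L_1,\ k<v}V_{l,k}\le n\Bigr),\qquad
Q_{uv}=\PP\Bigl(\max_{l<u,\ k<v}V_{l,k}\le n\Bigr).
\end{equation}
For the first sequence in Eq.~\eqref{eq:strips}, with $a=L_1$, we have
\begin{equation}\label{eq:outer}
(q_1,q_2,q_{L_2})=\bigl(Q_2,Q_3,\PP(S\le n)\bigr),
\end{equation}
and for the second, with $b=v-1$, we have
\begin{equation}\label{eq:inner}
(q_1,q_2,q_{L_1})=(Q_{2v},Q_{3v},Q_v).
\end{equation}
Thus $Q_v$ is approximated by $R_v=H(Q_{2v},Q_{3v},L_1)$, and
$\PP(S\le n)$ by $H(R_2,R_3,L_2)$. In practice the four numbers $Q_{uv}$
are estimated by simulation.

\subsection{Computing the error bounds}\label{sec31}

\noindent
Since $H$ is now evaluated at inexact arguments, we need a version of
Theorem~\ref{T1} that allows for them. Let
$D=\{(x,y)\mid 0\le y\le x\le1\}$. On $D$ we have $0\le H\le1$, because
$0\le 2x-y\le1+x-y$.

\begin{corollary}\label{C1}
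In the setting of Theorem~\ref{T1}, for all $(x,y)\in D$ and $m\ge1$,
\begin{equation}\label{eq:robust}
|q_m-H(x,y,m)|\le(m+3)(1-q_1)^2+m\bigl(|x-q_1|+|y-q_2|\bigr).
\end{equation}
\end{corollary}

\begin{proof}
Write $\delta=x-y$ and $\mu=1+\delta+2\delta^2$. Suppose first that
$m\ge2$. We have
\[
\partial_xH=2\mu^{-m}-w,\qquad \partial_yH=w-\mu^{-m},\qquad
w=m(x+\delta)(1+4\delta)\mu^{-m-1}.
\]
Now $x+\delta\le\mu$, and Bernoulli's inequality gives
\[
m\mu^m+1\ge m+m^2\delta+(m^2\delta^2+1)\ge m+(m^2+2m)\delta
\ge m(1+4\delta).
\]
Hence $0\le w\le m+\mu^{-m}$, and both derivatives lie in $[-m,m]$ on $D$.
As $D$ is convex and contains $(q_1,q_2)$, the result follows from
Theorem~\ref{T1} and the mean value theorem.

For $m=1$ put $p=1-q_1$, $s=x-q_1$ and $t=|y-q_2|$. Then
$\delta\le p+s+t$, $1-x=p-s$, and
\[
H(x,y,1)-q_1=s+\frac{\delta(1-x)-2x\delta^2}{\mu}.
\]
This is at most $s+(p+s+t)(p-s)\le p^2+|s|+t$. In the other direction, the
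quadratic inequalities $2\delta^2\le3p^2+3\delta(\delta-p)$ and
$3\delta\le\mu$ give $2\delta^2/\mu\le3p^2+\max(s,0)+t$, so the same
expression is at least $-3p^2-|s|-t$.
\end{proof}

To use the corollary at $(R_2,R_3)$, we check that this point lies in $D$.

\begin{lemma}\label{L1}
If $Q_{23}\ge0.9$, then $R_3\le R_2$.
\end{lemma}

\begin{proof}
The numerator $2Q_{2v}-Q_{3v}$ of $R_v$ is the probability that
$\max_{k<v}V_{l,k}\le n$ for at least one $l\in\{1,2\}$, so it is
nonincreasing in $v$. It remains to compare the denominators. Put
$\pi_{ab}=\PP(\max_{l\le a,\,k\le b}V_{l,k}>n)$ and $p=\pi_{11}$. We need
$Q_{23}-Q_{33}\ge Q_{22}-Q_{32}$, that is,
$\pi_{22}\ge\pi_{12}+\pi_{21}-p$.

For any stationary $1$-dependent sequence, Eq.~\eqref{eq:key} with $k=3$
and the bound $q_3\le q_1^2$ say that the numbers $\pi_j=1-q_j$ satisfy
\[
0\le2\pi_2-\pi_1-\pi_3\le\pi_1^2,\qquad \pi_3\ge2\pi_1-\pi_1^2 .
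\]
By Eq.~\eqref{eq:strips}, these relations hold in each index of $\pi_{ab}$.
Averaging the last one over the two indices and using
$\pi_{13},\pi_{31}\le3p$, we get $\pi_{33}\ge\pi_{13}+\pi_{31}-9p^2$.
Consequently
\begin{align*}
4\pi_{22}&\ge2\pi_{12}+2\pi_{32}\ge2\pi_{12}+\pi_{31}+\pi_{33}
\ge2\pi_{12}+\pi_{13}+2\pi_{31}-9p^2\\
&\ge2\pi_{12}+(2\pi_{12}-p-p^2)+2(2\pi_{21}-p-p^2)-9p^2\\
&=4(\pi_{12}+\pi_{21}-p)+p(1-12p).
\end{align*}
Finally $p\le\pi_{12}\le0.1$ and
$0.2\ge2\pi_{12}\ge p+\pi_{13}\ge3p-p^2\ge2.9p$, so $12p<1$.
\end{proof}

\begin{theorem}\label{T2}
Consider the model of Section~\ref{sec2}, with any $L_1,L_2\ge1$.

\smallskip\noindent
{\rm(a)} If $Q_{23}\ge0.9$, then
$|\PP(S\le n)-H(R_2,R_3,L_2)|\le E^*_{app}$, where
\begin{equation}\label{eq:Eapp}
\begin{aligned}
E^*_{app}&=(L_2+3)B_2^2+L_2(L_1+3)\bigl[(1-Q_{22})^2+(1-Q_{23})^2\bigr],\\
B_2&=1-R_2+(L_1+3)(1-Q_{22})^2 .
\end{aligned}
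\end{equation}

\noindent
{\rm(b)} For $v\in\{2,3\}$ let $(\hat Q_{2v},\hat Q_{3v})\in D$ be
estimates with $|Q_{uv}-\hat Q_{uv}|\le\beta_{uv}$, and put
$\hat Q_v=H(\hat Q_{2v},\hat Q_{3v},L_1)$. If $\hat Q_3\le\hat Q_2$, then
\begin{equation}\label{eq:Etot}
|\PP(S\le n)-H(\hat Q_2,\hat Q_3,L_2)|\le E_{sf}+E^*_{sapp},
\end{equation}
where
\begin{align*}
E_{sf}&=L_1L_2(\beta_{22}+\beta_{23}+\beta_{32}+\beta_{33}),\\
E^*_{sapp}&=(L_2+3)C_2^2+L_2(L_1+3)(C_{22}^2+C_{23}^2),\\
C_{2v}&=1-\hat Q_{2v}+\beta_{2v},\\
C_2&=1-\hat Q_2+L_1(\beta_{22}+\beta_{32})+(L_1+3)C_{22}^2 .
\end{align*}
\end{theorem}

\begin{proof}
We start with (b). Since $0\le1-Q_{2v}\le C_{2v}$, Corollary~\ref{C1} and
Eq.~\eqref{eq:inner} give
\[
|Q_v-\hat Q_v|\le\varepsilon_v:=(L_1+3)C_{2v}^2+L_1(\beta_{2v}+\beta_{3v}).
\]
In particular $0\le1-Q_2\le1-\hat Q_2+\varepsilon_2=C_2$. The point
$(\hat Q_2,\hat Q_3)$ lies in $D$, so Corollary~\ref{C1} and
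Eq.~\eqref{eq:outer} bound the left side of Eq.~\eqref{eq:Etot} by
\[
(L_2+3)C_2^2+L_2(\varepsilon_2+\varepsilon_3)=E_{sf}+E^*_{sapp}.
\]
Part (a) is the case $\hat Q_{uv}=Q_{uv}$, $\beta_{uv}=0$, where the
condition $\hat Q_3\le\hat Q_2$ holds by Lemma~\ref{L1}.
\end{proof}

\begin{remark}\label{rem:compare}
The errors $E_{app}$ and $E_{sapp}$ of
\citet[Eqs.~(3.19) and (3.23)]{AP2014} are obtained from $E^*_{app}$ and
$E^*_{sapp}$ by replacing every factor $L_s+3$ with a factor of the form
$L_sF(\alpha,L_s)$, which is at least as large. The error $E_{sf}$ is the
same as theirs. So Theorem~\ref{T2} implies their bounds. It also shows
that their assumption $Q_2\ge0.9$, and the summand $E_{app}$ in their total
error $E_{app}+E_{sf}+E_{sapp}$, can be dropped.

Their derivation uses a Lipschitz bound for $H$ on $\{y\le x\}$, their
Eq.~(3.17), and so needs the same ordering of the estimates as part (b). It
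also needs $R_3\le R_2$, which is left implicit there and is supplied by
Lemma~\ref{L1}. The Lipschitz bound itself fails for $m=1$, where
$\partial_xH=2-x$ on the diagonal. This is why that case is treated
separately in Corollary~\ref{C1}.
\end{remark}

\section{Examples and numerical results}\label{sec4}

\noindent
We compare the coefficient $m+3$ first with the best possible one, and then
with the earlier one.

\subsection{Example 1: two consecutive successes}

\noindent
Let $W_k=\xi_k\xi_{k+1}$, where the $\xi_k$ are i.i.d.\ Bernoulli variables
of parameter $\theta$, and take $n=0$. In the notation of the proof of
Theorem~\ref{T1}, $p=\theta^2$ and $d=(1-\theta)p$. Since $W_{k-2}=W_k=1$
forces $W_{k-1}=1$, Step~1 gives $f_k=dq_{k-3}$ for $k\ge2$.

Fix $m\ge2$ and let $\theta\to0$. By Eq.~\eqref{eq:base},
$\Delta_1=p^2+o(p^2)$ and $e_2=o(p^2)$. By Eq.~\eqref{eq:id},
$e_k=-df_{k-2}+O(p^3)=-p^2+o(p^2)$ for $k\ge3$. As $\lambda\to1$, we obtain
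\begin{equation}\label{eq:sharp}
q_m-H(q_1,q_2,m)=-(m-3)p^2+o(p^2).
\end{equation}
Thus $m+3$ cannot be replaced in Eq.~\eqref{eq:main} by any number below
$m-3$, even for block-factors. In particular the coefficient of $m$ is
optimal.

\subsection{Example 2: the earlier constants}

\noindent
Table~\ref{tab1} lists the coefficient of $(1-q_1)^2$ in the two bounds
when $1-q_1=\alpha$. The middle column is assembled from
\citet[Tables 1 and 2]{A2012}.

\begin{table}[ht]
\caption{Coefficient of $(1-q_1)^2$ in the error bound}\label{tab1}
\centering
\begin{tabular}{ccc}
\toprule
$\alpha$ & Eq.~\eqref{eq:old} & Theorem~\ref{T1}\\
\midrule
$0.100$ & $4.8630\,m+51.0696$ & $m+3$\\
$0.050$ & $2.0642\,m+12.0266$ & $m+3$\\
$0.025$ & $1.4391\,m+6.6300$  & $m+3$\\
$0.010$ & $1.1592\,m+4.3143$  & $m+3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}

\noindent
One inequality for the first exceedance time and an induction prove the
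Haiman--Am\u{a}rioarei approximation in terms of $q_1$ and $q_2$, at every
level and with error at most $(m+3)(1-q_1)^2$. The approximation and
simulation errors for the scan statistic of a block-factor field follow,
free of the constants $K$ and $\Gamma$. The power series method also gives
a finer approximation involving $q_3$ and $q_4$
\citep[Theorem 2.5]{A2012}. That result is not used by \citet{AP2014} and
is not treated here.

\end{document}
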